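# Limits to the stability of forgiving norms in indirect reciprocity under private assessment with rare errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect reciprocity sustains cooperation among strangers through reputations. When reputations are private, the leading eight norms face a trade-off: the more cooperative ones resist unconditional cooperators only at small benefit-to-cost ratios $b/c$. We ask whether more complex norms can escape it. We study an infinite population with rare errors of action and perception, and call a strategy stable if no rare mutant, whatever its norm, gains at first order in the error rate. Our bounds cover all forgiving strategies with finitely many reputation levels under which almost everyone is regarded as good, provided that they are deterministic or stable for more than one value of $b/c$. First, if each observer sees an interaction with probability $\theta$, stability requires $\theta\ge 1-c/b$. More beneficial cooperation thus demands more complete observation. Second, under full observation we determine the trade-off exactly for those strategies under which isolated disagreements die out exponentially fast. Without action errors, the least possible defection rate is asymptotically $k(k-1)$ times the error rate, where $k=\lceil b/c\rceil$. Third, under full observation we break the trade-off with a norm that gives justified punishers lasting credit on an unbounded counter. This single deterministic norm is stable for every $b/c>1$, and its defection rate is asymptotically three times the error rate.

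## I. Introduction

People help strangers, and reputations explain much of this behavior. Two classical results describe when the mechanism works. Nowak and Sigmund found that the probability of knowing a partner's reputation must exceed the cost-to-benefit ratio $c/b$ [1]. Ohtsuki and Iwasa found eight norms, the "leading eight", that sustain almost full cooperation for every $b/c>1$ when reputations are public and errors are rare [2]. In both results, a larger benefit makes cooperation easier.

Private assessment changes this picture, because observers can disagree [3–5]. Fujimoto and Ohtsuki computed the resulting reputation structure, first for second-order norms [6] and then for all of the leading eight [7]. Four of the eight, which they call Type-1, defect at rate $2e_2$ when the assessment error rate $e_2$ is small and there are no action errors. These norms resist unconditional cooperators (ALLC) and defectors (ALLD) only for $1<b/c<2$. Two other norms resist ALLC better, because they condemn cooperation with bad recipients, but they lose about a fifth of all cooperation. Ref. [7] identified this trade-off and left open what happens with other mutants, higher-order norms, non-binary reputations and partial observation.

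The closest later work is that of Murase and Hilbe [8]. They showed that no cooperative norm is evolutionarily stable when opinions are independent, as they are when the observation probability vanishes. For intermediate observation probabilities they studied binary second-order norms, with opinion correlations obtained by simulation. Other studies have examined graded reputations [9], small mutations of continuous norms [10], and generosity tuned to $b/c$ [11]. Under public assessment, incomplete observation does not affect stability [12]. None of these results decides whether the trade-off is caused by the simplicity of the leading eight.

This study shows that it persists at every finite level of complexity. We keep the principles of maintenance of cooperation, apology and forgiveness, and allow any finite set of reputations. We assume that errors are rare, that almost everyone is regarded as good, and that the strategy is not a randomization tuned to one value of $b/c$. Stability then requires an observation probability of at least $1-c/b$ (Theorem 1). Under full observation, and if isolated disagreements die out exponentially fast, we find the exact minimal loss of cooperation for each $b/c$ (Theorem 2). Finally, we construct a norm with unbounded memory of merit that escapes the trade-off under full observation (Theorem 3). As in the analytical part of Ref. [7], payoffs are compared to first order in the error rates.

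## II. A model

The population is infinite and well mixed. In each interaction, called a donation, a random donor meets a random recipient. The donor either cooperates (C), paying $c>0$ to give $b>c$, or defects (D).

Everyone privately assigns to everyone a reputation from a finite or countable set $\mathcal R$. A strategy has two parts.

- The *social norm* $n(Y'|A,X,Y)$ is the probability of assigning $Y'$ to a donor of reputation $Y$ who is perceived to take action $A$ toward a recipient of reputation $X$.
- The *action rule* $\alpha(X,S)$ is the probability that a donor with self-reputation $S$ intends to defect against a recipient of reputation $X$.

Norms that use older or higher-order information fit this form, because that information can be stored in $\mathcal R$.

An intended action is reversed with probability $e_1$, and the donor notices this. Each observer independently sees the donation with probability $\theta>0$, and otherwise learns nothing. An observer who sees it perceives the opposite action with probability $e_2$. The donor always assesses itself, in the same way as an observer. We write $\varepsilon=e_1+e_2>0$, and $\tilde n$ for the norm including perception errors.

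Ref. [7] reverses the assigned reputation rather than the perceived action. We use perception errors because they make sense for every $\mathcal R$. For deterministic binary norms, the two kinds of error coincide whenever the verdict depends on the action.

The *reputation state* of an individual is $(p,S)$, where $p$ is the distribution of the others' opinions of it. We drop $S$ if the action rule ignores it. When a donor in state $(p'',S'')$ meets a recipient in state $(p',S')$, its opinion of the recipient is drawn from $p'$. After its action $A$, the distribution $p''$ becomes
$$p=(1-\theta)p''+\theta\sum_{X,Y}p'(X)\,p''(Y)\,\tilde n(\cdot|A,X,Y).\tag{1}$$
An *equilibrium* is a law $\phi^*$ of states that is preserved when donor and recipient are drawn independently from it. This extends the infinite-population equation of Ref. [7]. For finite $\mathcal R$, an equilibrium exists by Schauder's fixed-point theorem. If $d$ is the equilibrium probability of defection, the wild-type payoff is $u=(b-c)(1-d)$.

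A rare *mutant* has its own reputation set and norm, and faces the same $\theta,e_1,e_2$. Its opinion of a wild-type is appended to that individual's state, with any stationary law extending $\phi^*$. Its intention may depend on its opinion of the recipient, on its own past donations, and on chance. Its payoff $u_{\rm M}$ is the upper limit of its average expected payoff per round, with one donation and one reception per round.

We fix a strategy, let $\varepsilon\to0$ along a sequence, and choose an equilibrium for each term. The strategy is **stable** at $b/c$ if every mutant satisfies
$$u_{\rm M}\le u+o(\varepsilon).\tag{2}$$
A strategy that is a Nash equilibrium or evolutionarily stable along the sequence satisfies (2), so our necessary conditions apply to those notions too. Our sufficient conditions concern (2).

A strategy is **forgiving** if $\mathcal R$ is finite and contains a reputation G with the following properties, which all of the leading eight have.

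- **(F1) Maintenance of cooperation:** $n({\rm G}|{\rm C},{\rm G},{\rm G})=1$ and $\alpha({\rm G},{\rm G})=0$.
- **(F2) Apology:** $\alpha(X,S)\le\alpha(X,{\rm G})$ for all $X$ and $S$.
- **(F3) Forgiveness:** repeated cooperation with G recipients leads from every reputation to G with probability one.

Let $\delta$ be the probability that an opinion differs from G. The equilibria are **good** if $\delta\to0$. This implies $d\to0$, since $d\le e_1+\delta$.

A strategy is **untuned** if it is deterministic or is stable for at least two values of $b/c$. This excludes randomizations that work at a single ratio, such as generous scoring [11].

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $\theta$ | observation probability |
| $e_1,\ e_2,\ \varepsilon$ | action error, perception error, their sum |
| $d,\ \delta$ | frequencies of defection and of opinions other than G |
| $X_{\rm o}$ | recipient's reputation in the eyes of a wild-type observer o |
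| $g(X),\ T$ | net punishment for defecting against $X$, and against G |
| $F(v)$ | probability of punishing after seeing the trail $v$ |

## III. Analysis of reputation structure

### A. Mathematical framework

**Histories.** In equilibrium, an individual's state results from its last donation and from two independent states: its own previous state and that of the recipient. Unfolding these states in turn gives a finite tree, which we call a *history*. Its leaves are independent draws from $\phi^*$. The *$m$-generation history* is the full binary tree with $m$ levels of donations.

An observer's opinion can be sampled by drawing its opinions at the leaves and running its norm up the tree. Different observers use independent randomness. The donor of each donation is one such observer of its recipient's history.

**The price of a defection.** For a forgiving strategy, put $a(X)=\alpha(X,{\rm G})$ and define three stochastic matrices:
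$$Q(Y,\cdot)=n(\cdot|{\rm C},{\rm G},Y),\quad P(X,\cdot)=n(\cdot|{\rm C},X,{\rm G}),\quad \Delta(X,\cdot)=n(\cdot|{\rm D},X,{\rm G}).$$
By (F3), there are $\ell$ and $\eta>0$ such that $Q^\ell(Y,{\rm G})\ge\eta$ for all $Y$. A self-reputation moves by $Q$ unless the donor errs or regards the recipient as other than G. Hence $\Pr(S\ne{\rm G})\le\ell(\delta+\varepsilon)/\eta$. Also, the following quantities are finite:
$$w=\sum_{t\ge0}Q^ta,\qquad g=\Delta w-Pw,\qquad T=g({\rm G}).\tag{3}$$
Here $w(Y)\ge0$ counts the punishments attached to reputation $Y$, and $g(X)$ is the net punishment for defecting against a recipient of reputation $X$. Such reputation values are a standard tool under public assessment [13].

Let $K$ be the restriction of $Q+P$ to the reputations other than G. It describes how an isolated adverse opinion persists and spreads in one observer's mind while everyone cooperates. We call the strategy **damped** if the spectral radius of $K$ is below one. Among the leading eight, $K=0$ for the Type-1 norms and $K=1$ for the others.

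**Trails.** A *trail* $v=(t_0,\dots,t_j;X)$ of length $j\ge0$ describes how an observer connects an individual $i_0$ with a defection.

- Link $0$ is the $t_0$-th most recent observed donation of $i_0$. Its recipient is $i_1$.
- Link $l$ is the $t_l$-th most recent observed donation of $i_l$ before link $l-1$. Its recipient is $i_{l+1}$.
- Links $0,\dots,j-1$ are perceived as C. Link $j$ is perceived as D toward a recipient of reputation $X$.

If nothing else is amiss, the observer's opinion of $i_0$ has law $\lambda_v$, and the observer punishes $i_0$ with probability $F(v)$, where
$$\lambda_v=\Delta(X,\cdot)\,Q^{t_j-1}PQ^{t_{j-1}-1}\cdots PQ^{t_0-1},\qquad F(v)=\lambda_va .$$
Write $(t,v)$ for the trail $(t,t_0,\dots,t_j;X)$. Then
$$T=\sum_{t\ge1}F(t;{\rm G}),\qquad \lambda_vPw=\sum_{t\ge1}F(t,v).\tag{4}$$

### B. Two new types of norms

Both types assume $\theta=1$ and ignore self-reputation. Fix an integer $W\ge1$ and put $L=\max\{W,3\}$.

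An individual's *record of order $k$* lists its last $L$ donations. For each, it gives the perceived action and the record of order $k-1$ that the recipient then had. Records of order $0$ are empty. An individual is *spotless* if its record of order 2 contains no D. A *plain offence* is a D toward a spotless recipient. All these notions, and those below, refer to one observer's perceptions.

**Association norm $\mathsf A_W$.** A donation is a *contact* if the recipient has a plain offence among its 2nd to $W$-th most recent donations. Every contact is marked as a *fine*.

**Ledger norm.** Take $W=1$. A donation is a *merit* if it is a D toward a recipient whose last donation was a plain offence. It is a *contact* if the recipient has a merit among its last three donations. The observer keeps a credit $z\in\{0,1,2,\dots\}$ for each individual. At each donation it computes
$$\xi=2\cdot\mathbf 1_{\rm merit}-\mathbf 1_{\rm contact},$$
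marks the donation as a *fine* if $z+\xi<0$, and replaces $z$ by $\max\{z+\xi,0\}$.

The two types share the remaining rules.

1. An individual is *liable* if its last donation was a plain offence or a fine.
2. A D toward a recipient who is neither spotless nor liable is *irregular*.
3. An *offence* is a plain offence, or an irregular donation whose recipient has no irregular donation among its last three.
4. An individual is *bad* after its donation $t$ if that donation is an offence or a fine. It is also bad if donation $t-1$ was an offence and, in addition, either $t-1$ was a fine or $t-2$ was an offence.
5. A donor intends D exactly when it regards the recipient as bad.

Rule 3 ends chains of retaliation. The second sentence of rule 4 prevents an offence from hiding behind a fine. A spotless individual is never bad, and a plain offence is never a contact.

Formally, a reputation consists of the record of order 5, the marks of the last three donations and, for the ledger norm, the credit. For $\mathsf A_W$, let G be the all-C record without marks. Every sufficiently long product of the matrices $Q$ and $P$ erases all D's and all marks. Thus $\mathsf A_W$ is deterministic, forgiving and damped.

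**Proposition 1.** *For small $\varepsilon$, each of these norms has an equilibrium. Every equilibrium satisfies*
$$d=(1+W)(e_1+We_2)+O(\varepsilon^2)\ \text{ for }\mathsf A_W,\qquad d=3\varepsilon+O(\varepsilon^2)\ \text{ for the ledger norm}.$$
*The equilibria of $\mathsf A_W$ are good.*

The proof is in Appendix C.

## IV. Invasion analysis

### A. Reputations of mutants

A mutant can simulate a wild-type, its *shadow*, on its own perceptions. The shadow's opinions are distributed like those of a wild-type observer. Its self-reputation is updated as though its intentions had been followed.

A *lenient* mutant intends D only when its shadow does. An *occasional defector* follows its shadow, but turns each C into D with a fixed positive probability. ALLC and ALLD are the extreme cases.

Let $R$ be an event determined by the mutant's information about the current recipient, or by a fresh coin, and put $x=\Pr(R)$. Fix $I\in\{{\rm C},{\rm D}\}$, and let $B$ be the event that $R$ occurs and the shadow intends $I$.

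**Lemma 1.** *Consider a forgiving strategy with good equilibria. The mutant that reverses its shadow's intention exactly on $B$ satisfies*
$$u_{\rm M}-u=\pm\,{\rm E}\big[\mathbf 1_B\,(b\,g(X_{\rm o})-c)\big]+O\big(x(x+\delta+\varepsilon)\big),\tag{5}$$
*with the upper sign for $I={\rm D}$ and the lower sign for $I={\rm C}$.*

*Proof.* We may assume that $x+\delta+\varepsilon$ is small. Let $Y$ and $Y_{\rm M}$ be the opinions that o would hold of the shadow and of the mutant. Couple them with the same recipients, observations and errors. Use the same transition when the opinions and perceived actions agree, and independent transitions otherwise.

Whatever the past, with probability at least $\theta^\ell/2$ the observer sees the next $\ell$ donations of both as cooperation with G recipients. The two opinions then merge with probability at least $\eta^2$. They can separate only when $R$ occurs. So $\Pr(Y\ne Y_{\rm M})=O(x)$ in the stationary state.

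Put
$$\psi(A,X,Y)=\sum_{Y'}\tilde n(Y'|A,X,Y)\,w(Y')-(Qw)(Y).$$
Stationarity and $w-Qw=a$ give ${\rm E}\,a(Y)={\rm E}\,\psi(A,X_{\rm o},Y)$, in which $\theta$ has cancelled. The same identity holds for $Y_{\rm M}$ and the mutant's action $A_{\rm M}$. We compare the two in two steps.

First replace $Y$ by $Y_{\rm M}$. We have $\psi({\rm C},{\rm G},\cdot)=O(\varepsilon)$. Moreover, $(A,X_{\rm o})=({\rm C},{\rm G})$ outside an event of probability $O(\delta+\varepsilon)$ that is independent of the past. So the mean changes by $O(x(\delta+\varepsilon))$.

Next replace $A$ by $A_{\rm M}$, which matters only on $B$. Outside a part of $B$ of probability $O(x(x+\delta+\varepsilon))$, there is no action error and $Y_{\rm M}={\rm G}$. There $\psi$ changes by $\mp g(X_{\rm o})+O(\varepsilon)$.

Errors and self-reputations of the donors who meet the mutant alter the comparison by $O(\delta+\varepsilon)\Pr(Y\ne Y_{\rm M})$. The mutant's own cost changes by $\pm(1-2e_1)c\Pr(B)$. This gives (5). ∎

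For an occasional defector with probability $x$, Eq. (5) reads $u_{\rm M}-u=x(c-bT)+O(x^2)+o(1)$. Taking $x$ small shows that stability requires
$$T\ge c/b.\tag{6}$$

### B. Stability under partial observation

**Theorem 1.** *Let $0<\theta<1$.*

*(a) If a forgiving strategy with good equilibria is stable at $b/c$, then $(1-\theta)T\le c/b\le T$.*

*(b) If the strategy is also untuned, then*
$$\theta\ \ge\ 1-\frac cb.\tag{7}$$
*For a deterministic strategy, stability against lenient mutants and occasional defectors already implies (7).*

*(c) Conversely, let $\theta>1-c/b$ and $e_2=0$. Then some deterministic forgiving strategy has good equilibria and is stable against all mutants of these two kinds.*

The proof is in Appendix A. Its idea is as follows. A fraction $1-\theta$ of observers missed the offence that a punisher responds to, so the punisher suffers about $(1-\theta)T$ punishments in return. A norm could try to outweigh this loss by punishing those who fail to punish. This is the pivot $\mathit{Norm}({\rm C},{\rm B},{\rm G})={\rm B}$ of Ref. [7].

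However, the reason for such a second-order punishment is known to a fraction of only $\theta^2$, the reason for the next one to $\theta^3$, and so on. Stability forces this hierarchy to end, and nothing enforces its last level. Similar unravelling occurs in Rubinstein's electronic mail game [14] and in Bhaskar's work on bounded records [15].

For example, at $b/c=10$ each individual must see at least 90% of all interactions. At $\theta=1/2$, no strategy covered by (b) is stable beyond $b/c=2$, however many reputation levels it uses.

### C. Stability under full observation

**Theorem 2.** *Let $\theta=1$ and $e_1/e_2\to\rho<\infty$. Put $W^*=\max\{1,\lceil b/c-1-\rho\rceil\}$.*

*(a) Every forgiving, damped, untuned strategy with good equilibria that is stable at $b/c$ satisfies*
$$\liminf\frac d{e_2}\ \ge\ (\rho+W^*)(1+W^*).\tag{8}$$

*(b) The norm $\mathsf A_W$ is stable whenever $1<b/c\le1+\rho+W$. Hence $\mathsf A_{W^*}$ attains (8).*

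Appendix B proves (a), and Appendix C proves (b).

An observer who perceives an unprovoked defection should punish only if that defection is likely to be real. Suppose that each perceived defection triggers $W$ punishments. Punishments based on misperceptions are themselves real unprovoked defections, so the odds that a perceived one is real are $\rho+W$ to $1$. Stability needs odds of at least $b/c-1$. Each real unprovoked defection then triggers $W$ further defections, which gives the product in (8). The need for bad signals to be credible is familiar from repeated games with private monitoring [16].

**Table II.** Limiting values of $d/e_2$ for $e_1=0$. The values found in Ref. [7] for the Type-1 norms are those of the first step of the minimum.

| $b/c$ | $(1,2]$ | $(2,3]$ | $(3,4]$ | $(k-1,k]$ |
|---|---|---|---|---|
| Minimum in Theorem 2 | 2 | 6 | 12 | $k(k-1)$ |
| Ledger norm | 3 | 3 | 3 | 3 |

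The ledger norm lies outside the forgiving class, and it escapes the bound. Let $\nu_{\rm M}$ be the lower long-run frequency with which a mutant's intention differs from its shadow's.

**Theorem 3.** *Let $\theta=1$. There are absolute constants $\varepsilon_0,C>0$ with the following property. If $b>c$ and $\varepsilon\le\varepsilon_0(1-c/b)$, then in every equilibrium of the ledger norm, every mutant satisfies*
$$u_{\rm M}\le u-\tfrac12\min\{b-c,\,c\}\,\nu_{\rm M}+Cb\,\varepsilon^2.\tag{9}$$
*In particular, this one norm is stable for every $b/c>1$, with $d=3\varepsilon+O(\varepsilon^2)$.*

The proof is in Appendix C. A merit involves two defections, so a single misperception cannot fake it. Observers therefore almost always agree on fines, although they never communicate. A punisher who is wrong loses one donation, while one who is right is spared two later fines. To first order, the punisher is right at least half of the time. Rewarding punishers goes back to Fudenberg and Maskin [17], and the credit resembles money used as memory [18].

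## V. Conclusion and discussion

We have shown that the trade-off found for the leading eight extends to forgiving norms of any finite complexity, if they are untuned and keep almost everyone good. Partial observation caps the stable ratio $b/c$ at $1/(1-\theta)$. Full observation removes this cap, but for damped norms the loss of cooperation then grows quadratically in $b/c$.

Both limits have the same cause. A typical donor already has the best possible reputation, so it cannot be rewarded for punishing. It can only be threatened, and under private assessment the threat is not credible. The ledger norm supplies the missing reward.

Several questions remain. First, Theorem 1(c) shows that (7) is sharp against two kinds of mutants. We do not know whether any untuned forgiving strategy with good equilibria resists all mutants when $\theta<1$. Second, we do not know whether lasting credit can overcome (7), or whether Theorem 3 has a version with finitely many reputations. Third, our constructions leave open gains of order $\varepsilon^2$, and we have not treated polymorphic or finite populations. Finally, the results suggest an experiment: when opinions are private, do people remember a justified refusal to help for longer than they remember an offence?

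## Appendix A: Results for $\theta<1$

### 1. Opinions along a trail

Consider a forgiving strategy with good equilibria. Let $k_X$ be the probability that an observer who sees a donation perceives D and assigns $X$ to the recipient. Then $k_X\to0$ and $k_{\rm G}\ge(1-o(1))\varepsilon$.

Pass to a subsequence on which every $k_X/\varepsilon$ converges in $[0,\infty]$. Call $X$, and every trail ending in $X$, *live* if this limit is positive. In particular, G is live.

For a live trail $v$ of length $j$, let $R_v$ be the event that the mutant sees $v$ starting from its current recipient. A finite record suffices to recognize $R_v$. Put $H_v={\rm E}[g(X_{\rm o})\mid R_v]$.

**Lemma 2.** *(i) $((1-\theta)^j-o(1))\,k_X\le\Pr(R_v)\le k_X$.*

*(ii) Given $R_v$, up to an error $o(1)$ in total variation, the shadow intends D with probability $F(v)$, independently of $X_{\rm o}$.*

*(iii) For some $y\in[0,\theta^{j+1}]$ and some weighted average $\bar g$ of the numbers $\lambda_{v'}g$ over live trails $v'$ of length $j$,*
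$$H_v=(1-y)T+y\,\bar g+o(1).\tag{A1}$$

*Proof.* Unfold the donations of each $i_l$ back to link $l$. The number of unfolded donations depends only on which ones the mutant saw, and it has finite mean. The leaves are the states of the $i_l$ just before their links, the recipients of their later donations, and $i_{j+1}$. We follow the opinions of the shadow, of o, and of the donors in this tree.

Let $E$ be the event that the mutant perceives D at link $j$ and its shadow assigns $X$ to $i_{j+1}$. Then $\Pr(E)=k_X$ and $R_v\subset E$. Call the following events *disturbances*:

- an error at a donation other than link $j$;
- an opinion or self-reputation other than G at a leaf other than $i_{j+1}$.

All disturbances are independent of $E$, except the one at the leaf of $i_j$. The probability of $E$ given that leaf depends only on its self-reputation. By (F2) it is largest when $S={\rm G}$, so it is at most $k_X/\Pr(S={\rm G})\le2k_X$. Hence a disturbance has probability $O(\delta+\varepsilon)$ given $E$.

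Without disturbances, every donation other than the links is a C toward a G recipient. An observer who misses link $l$ therefore regards $i_l$ as G. With probability $(1-\theta)^j$, independently of $E$, each donor $i_{l-1}$ misses link $l$, for $l=1,\dots,j$. All of these donors then cooperate, and $R_v$ occurs. This proves (i). It also shows that disturbances have probability $o(1)$ given $R_v$.

On $R_v$ without disturbances, the shadow's opinion of $i_0$ has law $\lambda_v$. It is generated by the shadow's own assessment randomness, which is independent of $X_{\rm o}$. The shadow's self-reputation is independent of the recipient and is G with probability $1-o(1)$. This proves (ii).

Independently of $R_v$, the observer o sees all links with probability $\theta^{j+1}$. On $R_v$ without disturbances, missing any link leaves $X_{\rm o}={\rm G}$. Suppose that o sees them all, and let $X'$ be its opinion of $i_{j+1}$.

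- If o perceives C at link $j$ and $X'={\rm G}$, then $X_{\rm o}={\rm G}$.
- If o perceives C there and $X'\ne{\rm G}$, then o or the mutant has misperceived. This has probability at most $2e_2\delta=o(\varepsilon)$.
- The event that o perceives D and $X'$ is not live has probability $o(\varepsilon)$.
- Otherwise o sees a live trail $v'$ of length $j$, and $X_{\rm o}$ has law $\lambda_{v'}$.

By (i), events of probability $o(\varepsilon)$ are negligible given $R_v$. This proves (iii). ∎

Apply Lemma 1 with $R=R_v$. By Lemma 2, $\Pr(R_v)\to0$ and $\varepsilon=O(\Pr(R_v))$. Stability therefore gives
$$F(v)>0\ \Rightarrow\ \limsup H_v\le c/b,\qquad F(v)<1\ \Rightarrow\ \liminf H_v\ge c/b.\tag{A2}$$
The first implication uses a lenient mutant.

### 2. Proof of Theorem 1

**(a)** The upper bound is (6). The lower bound is trivial if $c/b=T$, so assume $c/b<T$.

The function $g$ is bounded. By (A1), $\liminf H_v>c/b$ for all sufficiently long live trails, so (A2) gives $F(v)=0$ for them. By (4) and $T>0$, some live trail of length $0$ has $F>0$. We can therefore choose a live trail $v$ of maximal length $j$ with $F(v)>0$.

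For every live trail $v'$ of length $j$, maximality and (4) give $\lambda_{v'}Pw=0$. Hence $\lambda_{v'}g=\lambda_{v'}\Delta w\ge0$. Now (A1) and (A2) yield
$$c/b\ \ge\ (1-\theta^{j+1})T\ \ge\ (1-\theta)T .$$

**(b)** We claim that $F(t;{\rm G})\in\{0,1\}$ for all $t$. This is clear for a deterministic strategy. If $0<F(v)<1$, then (A2) gives $H_v\to c/b$. Since $H_v$ does not depend on $b$ or $c$, this cannot hold for two ratios.

So $T$ is an integer by (4), and it is positive by (6). Part (a) gives $c/b\ge1-\theta$. In the deterministic case we used only occasional defectors and lenient mutants.

**(c)** Choose $m$ with $\kappa:=\theta(1-(1-\theta)^m)>1-c/b$. Call an individual *clean* if its last $m$ observed actions are C. Call it *bad* if its last observed donation was a D toward a clean recipient. Let donors intend D exactly against bad recipients. This strategy is deterministic and forgiving.

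For any individual, the long-run probability of being bad for o equals the long-run probability of defecting against a recipient who is clean for o.

Suppose that a donor, or a shadow, regards the recipient as bad. Since $e_2=0$, the last donation of the recipient that it saw was a real D. Independently of everything the donor knows, with probability $\kappa$ the observer o saw that donation and fewer than $m$ donations have followed. In that case the recipient is not clean for o.

For wild-types this gives $\Pr({\rm bad})\le e_1+(1-\kappa)\Pr({\rm bad})$. Hence $d$ and $\delta$ are $O(e_1)$, and the equilibria are good.

Let $J\le J^*$ indicate that a lenient mutant and its shadow, respectively, intend D. In long-run average,
$$u_{\rm M}-u\le(1-2e_1)\,{\rm E}[J^*-J]\,\big(b(1-\kappa)-c\big)\le0 .$$
An occasional defector with probability $x$ has $u_{\rm M}\to(1-x)(b-c)<b-c$. ∎

## Appendix B: Results for $\theta=1$

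We prove Theorem 2(a). We may pass to a subsequence on which $d/e_2$ converges to its lower limit, and assume that this limit is finite.

### 1. Equilibrium distribution

Let $\bar p$ be the row vector of the probabilities of the opinions other than G. An observer's opinions of donor and recipient are independent, and it perceives D with probability at most $d+e_2$. Hence
$$\bar p=\bar pK+O(\delta^2+e_2).$$
Since $\mathrm{Id}-K$ is invertible and $\delta\to0$, we obtain $\delta=O(e_2)$.

From now on all trails end in G, and we identify a trail with the position of its last link in a history. Let $W_m$ be the sum of $F(v)$ over the positions in the $m$-generation history. With vectors restricted to the reputations other than G,
$$W_m=\sum_{k<m}\Delta({\rm G},\cdot)K^ka\ \uparrow\ W:=\sum_vF(v)<\infty .$$
Also put $\pi_v=\prod_{l=1}^j\big(1-F(t_l,\dots,t_j;{\rm G})\big)$. This is the probability that the donors along $v$ all cooperate after a real defection at link $j$.

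In a fixed finite history, a *fault* is an action error, a perception error, or a leaf with an opinion or self-reputation other than G. Only the shadow, o and the donors in the history are counted as observers. Faults are independent, and each has probability $O(e_2)$. Without faults, all actions are C and all opinions are G. Two or more faults have probability $O(e_2^2)$.

### 2. A calculation of payoffs

Fix $v$ and $m$. Let $R$ be the event that the mutant perceives C at links $0,\dots,j-1$, D at link $j$, and only C in the $m$-generation history of $i_{j+1}$. Unfold the trail and this history. A single fault can produce $R$ in four ways.

**Case 1. The mutant misperceives link $j$.** This has probability $e_2+o(e_2)$. The shadow's opinion has law $\lambda_v$, and $X_{\rm o}={\rm G}$.

**Case 2. An action error occurs at link $j$.** Together with $R$, this has probability $e_1\pi_v+o(e_2)$. The two opinions are independent, each with law $\lambda_v$.

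**Case 3. The donor $i_j$ misperceives a donation in the history of $i_{j+1}$.** Together with $R$, this has probability $e_2W_m\pi_v+o(e_2)$. The two opinions are as in Case 2.

**Case 4. The donor $i_j$ regards a leaf of that history as other than G.** This opinion must survive $m$ generations of cooperation. The probability is at most $\|\bar pK^m\|_1=O(\|K^m\|e_2)$, with a constant independent of $m$.

The list is complete. Outside Cases 1 and 2, $i_j$ must intend D, so it regards $i_{j+1}$ as other than G. The single fault is then not the mutant's misperception, so on $R$ all actions in the history of $i_{j+1}$ really are C. Only Cases 3 and 4 remain.

Lemma 1 with $I={\rm D}$ now gives
$$\frac{u_{\rm M}-u}{e_2}=F(v)\big[\,bT-c+(\rho+W_m)\pi_v(b\lambda_vg-c)\big]+O(\|K^m\|)+o(1).$$
For $I={\rm C}$, the factor $F(v)$ is replaced by $-(1-F(v))$. Let $\varepsilon\to0$ and then $m\to\infty$. With
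$$H(v)=\frac{T+(\rho+W)\pi_v\,\lambda_vg}{1+(\rho+W)\pi_v},$$
stability gives
$$F(v)>0\ \Rightarrow\ H(v)\le c/b,\qquad F(v)<1\ \Rightarrow\ H(v)\ge c/b.\tag{B1}$$

Since the strategy is untuned, every $F(v)$ is $0$ or $1$, as in Appendix A. By (4) and (6), $T$ and $W$ are integers with $W\ge T\ge1>c/b$.

If $\pi_v=0$, then $H(v)=T>c/b$, so $F(v)=0$. Now take $v$ with $F(v)=1$. Then $\pi_v=1$. For every $t$ we have $\pi_{(t,v)}=0$, and hence $F(t,v)=0$. By (4), $\lambda_vg\ge0$. So (B1) gives $c/b\ge T/(1+\rho+W)$, and therefore
$$W\ge W^*.\tag{B2}$$

### 3. The defection rate

Consider one donation together with the $2m$-generation history of its recipient. The following single-fault events make the donation a D.

- The donor commits an action error, or misperceives a donation in the first $m$ generations and acts on it. This has probability $e_1+e_2W_m+o(e_2)$.
- The donor at a position $v$ in the first $m$ generations defects for one of these reasons, the donors along $v$ cooperate, and the present donor punishes. This has probability $(e_1+e_2W_m)\pi_vF(v)+o(e_2)$.

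These events involve different faults, so they are disjoint. We showed that $\pi_vF(v)=F(v)$. Hence $\lim d/e_2\ge(\rho+W_m)(1+W_m)$. Letting $m\to\infty$ and using (B2) proves (8). ∎

## Appendix C: Detailed calculation for the two new types

Here the constants in $O(\cdot)$ depend only on $W$. For $\mathsf A_W$, we set merits and credits to zero.

### 1. Agreement between observers

Put $\gamma=\varepsilon(\varepsilon+d)$. An individual's *window* is the set of donations in its record of order 7. The errors of two outside observers are independent of the real history. So, outside an event of probability $O(\gamma)$, one of the following holds.

- **(I)** Neither observer misperceives anything in the window.
- **(II)** The window contains no real D, and exactly one misperception occurs in it.

Under the ledger norm, the merit and contact marks of the last donation are determined by the window, and each needs two perceived D's. The observers therefore agree on these marks in both cases.

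Let $z,\tilde z$ be the credits that the two observers assign before a donation, $z',\tilde z'$ those after it, and $f,\tilde f$ their indicators of a fine. Then
$$|z'-\tilde z'|+|f-\tilde f|=|z+\xi-\tilde z-\tilde\xi|\le|z-\tilde z|+|\xi-\tilde\xi| .$$
A bounded increment of a stationary sequence has mean zero. Thus
$$\Pr(f\ne\tilde f)\le{\rm E}|\xi-\tilde\xi|=O(\gamma).\tag{C1}$$

Whether an individual is spotless, liable or bad is determined by its record of order 5 and by the fines in its record of order 3. For $\mathsf A_W$, these fines are determined by the window. After discarding a further event of probability $O(\gamma)$, we obtain the following for both types.

- In case (I), the observers agree on these three properties.
- In case (II), the accurate observer regards the individual as spotless. The other regards it as bad, or equivalently as liable, exactly when the misperception lies at one of $W$ *key positions*. These are the last donation, and the $t$-th most recent donation of the last recipient for $2\le t\le W$.

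### 2. Proof of Proposition 1

A plain offence in the eyes of o requires an error at that donation, or a recipient who is bad for the donor and spotless for o. The latter needs a misperception in a record of order 2. So plain offences have probability $O(\varepsilon)$. The same follows for merits, contacts, fines and liability. Successive donations of one individual are plain offences, merits or contacts independently of each other.

Next consider a donation that is irregular for o. The probability that this happens together with an error at that donation is $O(\gamma)$, because the recipient is not spotless. Without such an error, the recipient is bad for the donor and not spotless for o, which rules out (II). So, up to probability $O(\gamma)$, the recipient is bad but not liable for o.

By rule 4, such a recipient has among its last three donations either an irregular offence or two plain offences. The second possibility has probability $O(\varepsilon^2)$. In the first, rule 3 says that the present donation is not an offence. Hence irregular offences have probability $O(\gamma)$. It follows that being bad but not liable has probability $O(\gamma)$, and so does an irregular donation.

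Consequently $d=O(\varepsilon)+O(\varepsilon d)$. For small $\varepsilon$ this gives $d=O(\varepsilon)$ and $\gamma=O(\varepsilon^2)$. For $\mathsf A_W$, it also gives $\delta=O(\varepsilon)$.

The following probabilities are correct up to $O(\varepsilon^2)$. A real D toward a recipient who is spotless for o comes from an action error, or from the donor's misperception at a key position. Its probability is
$$U=e_1+We_2 .$$
Including o's own misperceptions, a plain offence has probability $U+e_2$.

For $\mathsf A_W$, a fine has probability $(W-1)(U+e_2)$. Hence $d=e_1+W(U+e_2)=(1+W)U$.

For the ledger norm, $U=\varepsilon$. A donor punishes a real plain offence by (I), and does not punish one that o has merely imagined by (II). So a merit has probability $\varepsilon$, and a contact has probability $3\varepsilon$. Stationarity of $z$ gives ${\rm E}f=-{\rm E}\xi=\varepsilon$. Hence $d=e_1+(\varepsilon+e_2)+\varepsilon=3\varepsilon$.

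It remains to show that the ledger norm has an equilibrium. Cap the credit at $z_{\max}$ and take an equilibrium of this finite norm. Capping does not increase $|z'-\tilde z'|$, so (C1) and the estimates for merits and contacts hold uniformly in $z_{\max}$. A donation is both a merit and a contact with probability $O(\varepsilon^2)$. For $s=1.1$ and small $\varepsilon$, we get
$${\rm E}s^\xi=1+\varepsilon\big(s^2-1-3(1-s^{-1})\big)+O(\varepsilon^2)\le1-\varepsilon/20 .$$
Since $\xi$ is independent of $z$, we have ${\rm E}s^z\le{\rm E}s^z\,{\rm E}s^\xi+1$, so ${\rm E}s^z\le20/\varepsilon$. The capped equilibria are therefore tight. The update (1) is continuous, so any weak limit as $z_{\max}\to\infty$ is an equilibrium. ∎

### 3. Payoffs of arbitrary mutants

Equip the mutant with a shadow. A joint stationary law exists by Schauder's theorem, because the couplings of the two stationary laws form a compact, convex, invariant set. Let $J$ and $J^*$ indicate that the mutant and the shadow intend D. Expectations below are averaged over the first $N$ rounds, and we omit terms that vanish as $N\to\infty$.

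Let $\omega_t,f_t,q_t,\mu_t$ indicate that o marks the mutant's donation $t$ as an offence, a fine, a contact and a merit, respectively. Let $\beta_t$ indicate that the mutant is then bad. Along every path,
$$\sum\beta_t\ge\sum(\omega_t+f_t)-\sum\omega_{t-1}q_t-1,\qquad \sum f_t\ge\sum(q_t-2\mu_t)-z_0.\tag{C2}$$
The second inequality says that the credit stays nonnegative.

For the first, note that $\beta_t\ge\omega_t+f_t$ fails only at times with $\omega_t=f_t=1$, and then by one. If $\omega_{t-1}=1$, the term $\omega_{t-1}q_t$ covers this shortfall. Otherwise $t$ starts a run of offences. At the first time $t'$ after the run, the mutant is bad by rule 4. If $f_{t'}=0$, this is an extra bad round, and if $f_{t'}=1$, then $\omega_{t'-1}q_{t'}=1$. No term is used twice, and at most one run is unfinished.

The indicator $q_t$ is independent of the past. Its mean $q=O(\varepsilon)$ is the same for mutants and wild-types. Put $g_0=0$ for $\mathsf A_W$ and $g_0=-2$ for the ledger norm. Define $\hat g$ from o's view of the recipient:
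$$\hat g=\begin{cases}1&\text{if it is not liable},\\ g_0&\text{if its last donation was a plain offence},\\ 0&\text{if its last donation was a fine}.\end{cases}$$
Recipients with a recent irregular donation have probability $O(\varepsilon^2)$. For all others, $\omega_t-2\mu_t$ equals $\hat g$ if o perceives D, and equals $0$ otherwise. So (C2) gives
$$\Pr({\rm bad})\ge\varepsilon+q+{\rm E}[J\hat g]-O(\varepsilon\,{\rm E}J+\varepsilon^2).$$
For a wild-type, the previous subsection gives equality up to $O(\varepsilon^2)$, with $J^*$ in place of $J$. Since ${\rm E}J\le\Pr(J>J^*)+O(\varepsilon)$,
$$u_{\rm M}-u\le{\rm E}[(J-J^*)(c-b\hat g)]+O(b\varepsilon)\Pr(J>J^*)+O(b\varepsilon^2).\tag{C3}$$
Up to probability $O(\varepsilon^2)$, the event $J\ne J^*$ splits into three disjoint cases. We bound their contributions to the expectation in (C3), omitting terms $O(b\varepsilon^2)$.

**Case 1. The mutant defects and the shadow cooperates.** Here $\hat g=1$ unless o regards the recipient as liable. By (I) and (II), that requires a misperception by o, which is independent of $(J,J^*)$. The contribution is at most $-(b-c-O(b\varepsilon))\Pr(J>J^*)$.

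**Case 2. Under the ledger norm, the mutant spares a recipient whom the shadow has just fined.** By (C1), o agrees on the fine, so $\hat g=0$. The contribution is $-c$ times the probability of this case.

**Case 3. The mutant spares a recipient with a plain offence at a key position $v$.** The shadow sees this offence because of one of $W+2$ errors: its own misperception at $v$, an action error at $v$, or one of the $W$ key misperceptions of the donor at $v$.

Condition on one of these errors. Every other donation in the window is still a D with probability $O(\varepsilon)$. Indeed, such a donation is independent of the error, unless it is the link that leads to $v$. The recipient of that link has, with probability $1-O(\varepsilon)$, only an isolated plain offence of age at least two, and so is not bad.

Thus, with probability $1-O(\varepsilon)$, the mutant perceives the same window under each of the errors, namely a single D at $v$. Its opinions at the leaves and its own past are independent of these errors. It therefore cooperates with probability $x_v+O(\varepsilon)$, where $x_v$ is the same for all of them.

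With probability $1-O(\varepsilon)$, we have $\hat g=1$ under the first error and $\hat g=g_0$ under the others. The case has probability $x_v(e_2+U)+O(\varepsilon^2)$, and it contributes
$$x_v\big[e_2(b-c)+U(bg_0-c)\big].\tag{C4}$$

**Proof of Theorem 2(b).** For $\mathsf A_W$, the bracket in (C4) equals $c\,e_2(b/c-1-W-e_1/e_2)$. This is at most $o(\varepsilon)$ when $b/c\le1+\rho+W$. For small $\varepsilon$, Case 1 outweighs the middle term of (C3). Hence $u_{\rm M}\le u+o(\varepsilon)$. Proposition 1 gives $d/e_2\to(\rho+W)(1+W)$. ∎

**Proof of Theorem 3.** For the ledger norm, $e_2\le\varepsilon=U$. The bracket in (C4) is therefore at most $-(b+2c)\varepsilon\le-c(e_2+U)$. Adding the three cases gives, for an absolute constant $C$,
$$u_{\rm M}-u\le-(b-c-Cb\varepsilon)\Pr(J>J^*)-c\Pr(J<J^*)+Cb\varepsilon^2 .$$
Choose $\varepsilon_0\le1/(2C)$ small enough for Proposition 1 to hold. Then $Cb\varepsilon\le(b-c)/2$, and (9) follows. ∎

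## References

[1] M. A. Nowak and K. Sigmund, Evolution of indirect reciprocity by image scoring, Nature **393**, 573 (1998).

[2] H. Ohtsuki and Y. Iwasa, J. Theor. Biol. **231**, 107 (2004); **239**, 435 (2006).

[3] S. Uchida, Effect of private information on indirect reciprocity, Phys. Rev. E **82**, 036111 (2010).

[4] C. Hilbe, L. Schmid, J. Tkadlec, K. Chatterjee, and M. A. Nowak, Indirect reciprocity with private, noisy, and incomplete information, Proc. Natl. Acad. Sci. USA **115**, 12241 (2018).

[5] C. Perret, M. Krellner, and T. A. Han, The evolution of moral rules in a model of indirect reciprocity with private assessment, Sci. Rep. **11**, 23581 (2021).

[6] Y. Fujimoto and H. Ohtsuki, Evolutionary stability of cooperation in indirect reciprocity under noisy and private assessment, arXiv:2302.03265.

[7] Y. Fujimoto and H. Ohtsuki, Evolutionary stability of cooperation by the leading eight norms in indirect reciprocity under noisy and private assessment, arXiv:2310.12581.

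[8] Y. Murase and C. Hilbe, Indirect reciprocity under opinion synchronization, arXiv:2409.05551.

[9] L. Schmid, F. Ekbatani, C. Hilbe, and K. Chatterjee, Quantitative assessment can stabilize indirect reciprocity under imperfect information, Nat. Commun. **14**, 2086 (2023).

[10] S. Lee, Y. Murase, and S. K. Baek, Local stability of cooperation in a continuous model of indirect reciprocity, arXiv:2104.02881.

[11] L. Schmid, K. Chatterjee, C. Hilbe, and M. A. Nowak, A unified framework of direct and indirect reciprocity, Nat. Hum. Behav. **5**, 1292 (2021).

[12] H. Kim and Y. Murase, Incomplete reputation information and punishment in indirect reciprocity, arXiv:2509.09181.

[13] N. E. Glynatsi, C. Hilbe, and Y. Murase, Exact conditions for evolutionary stability in indirect reciprocity under noise, arXiv:2509.08006.

[14] A. Rubinstein, The electronic mail game, Am. Econ. Rev. **79**, 385 (1989).

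[15] V. Bhaskar, Informational constraints and the overlapping generations model, Rev. Econ. Stud. **65**, 135 (1998).

[16] T. Sekiguchi, Efficiency in repeated prisoner's dilemma with private monitoring, J. Econ. Theory **76**, 345 (1997).

[17] D. Fudenberg and E. Maskin, The folk theorem in repeated games with discounting or with incomplete information, Econometrica **54**, 533 (1986).

[18] N. R. Kocherlakota, Money is memory, J. Econ. Theory **81**, 232 (1998).
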